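\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\bs}{\boldsymbol}

\title{On the Undecidability of Constrained Reachability\\ for Continuous Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Constrained Reachability Problem asks whether some solution of
$\bs x'=A\bs x$ that starts in a given convex polytope reaches a given
hyperplane without leaving a given convex polyhedron. This is reachability
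within one location of a hybrid automaton with linear dynamics. If the
polyhedron is omitted, the question reduces to the Continuous Skolem
Problem, whose decidability remains open. We prove unconditionally that the
constrained problem is undecidable. This holds for rational compact
polytopes and one fixed diagonalisable rational matrix with eigenvalues in
$i\Z[\sqrt2]$, that is, for harmonic oscillators with two rationally
independent frequencies. Undecidability for a fixed continuous-time Markov
chain follows. For purely imaginary spectra we determine the exact threshold:
undecidability begins at two independent frequencies for diagonalisable
matrices, and at one for arbitrary matrices.
\end{abstract}

\section{Introduction}

A basic step in the analysis of a hybrid automaton is to determine whether
its continuous flow can lead from a set of initial states to a transition
guard while respecting the invariant of the current location. We study this
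step when the flow and all three sets are linear. An instance of the
\emph{Constrained Reachability Problem} consists of a matrix
$A\in\Q^{d\times d}$, a polytope $P$, a polyhedron $Q$ and a hyperplane $H$
in $\R^d$. Throughout, hyperplanes are rational, a polyhedron is a finite
intersection of closed rational half-spaces, and a polytope is a bounded
polyhedron. The instance is \emph{positive} if there are $\bs x\in P$ and
$T\ge0$ such that
\[
 e^{AT}\bs x\in H\qquad\text{and}\qquad e^{At}\bs x\in Q
 \ \text{ for all }t\in[0,T].
\]

When $P$ is a point and $Q=\R^d$, we are asking whether an exponential
polynomial has a non-negative real zero. This is the Continuous Skolem
Problem~\cite{BDJB,COW}, which is not known to be decidable. A polytope of
initial states adds nothing by itself: if $P$ is disjoint from $H$, then
the first contact of $e^{At}P$ with $H$ involves a vertex.

The \emph{frequencies} of $A$ are the imaginary parts of its eigenvalues,
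and the \emph{number of independent frequencies} is the dimension of their
span over $\Q$. Chonev, Ouaknine and Worrell~\cite{COW} proved, assuming
Schanuel's Conjecture, that the Continuous Skolem Problem is decidable for
two classes of matrices: those with at most one independent frequency, and
diagonalisable ones with two. Related questions are decidable
unconditionally for all $A$. These include reachability of one point from
another~\cite{Hainry} and the existence of a trajectory that stays in a
given polyhedron forever~\cite{OSW}.

Our main result, Theorem~\ref{thm:main}, is that a convex invariant makes
reachability undecidable. We can fix $A$, $Q$ and $H$ once and for all,
with $Q$ compact and $A$ diagonalisable with eigenvalues in $i\Z[\sqrt2]$.
Every trajectory of this system is bounded and quasi-periodic.
Corollary~\ref{cor:markov} transfers the result to the distributions of a
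fixed irreducible continuous-time Markov chain.

In Appendix~\ref{sec:one} we show that one frequency suffices if $A$ need
not be diagonalisable. Thus both tractable classes of~\cite{COW} become
undecidable in the presence of an invariant. Among systems with purely
imaginary spectrum, the only smaller classes in this hierarchy consist of
polynomial or periodic flows, and there the problem is decidable. The
dimensions of our matrices are very large, and we have not tried to reduce
them. Our reductions need both a set of initial states and an invariant, so
they do not settle the Continuous Skolem Problem itself.

The proof of the main theorem faces two obstacles. For each $T$ the
conditions on $\bs x$ are convex, and no coordinate of the system counts
time. We obtain arithmetic from the near-returns of the flow. Up to a
suitable time $T$, their magnified positions form a discrete subset of
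$\Z[\sqrt2]$ with gaps of length at most one. If an interval of length
almost one contains no such point, its endpoints must be close to elements
of $\Z[\sqrt2]$. In this way the invariant, which only forbids behaviour,
certifies that certain algebraic integers exist. We extract many such
integers from the single real number $T$, and use linear inequalities to
check a Diophantine equation between them.

Classical undecidability results for hybrid automata~\cite{HKPV}, and those
for products of matrix exponentials~\cite{OPSW}, use discrete transitions
or switching. The closest earlier result that we know of is due to
Karimov, Kelmendi, Ouaknine and Worrell~\cite{KKOW}. They show that it is
undecidable whether some orbit of a discrete-time linear system, starting
in an algebraic set, visits a hyperplane a prescribed number of times. In
their reduction the Diophantine equation is part of the non-linear
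definition of the initial set. They also point out that their argument
requires a non-diagonalisable matrix. Neither resource is available in
Theorem~\ref{thm:main}.

Several ingredients are classical. The discrete sets above are model sets
in the sense of Meyer~\cite{Meyer}. Packing many unknowns into one real
variable goes back to Richardson~\cite{Richardson}; see
also~\cite{Laczkovich}. Section~\ref{sec:h10} adapts the Pell-equation method
of Matiyasevich and Davis~\cite{Mat,Davis}, as used over totally real fields
by Denef~\cite{Denef}. What we need in addition is a uniform bound on the
conjugates of all witnesses. Recently announced results on Hilbert's Tenth
Problem over number fields~\cite{Sun,NF} would offer another route to such
a bound, by homogenisation, but we do not use them.

\section{Mathematical Background}

\subsection{Diophantine Sets}

By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat},
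there is a polynomial $D$ with integer coefficients for which
\[
 U:=\{n\in\N : D(n,z_1,\dots,z_r)=0\text{ for some }z_1,\dots,z_r\in\Z\}
\]
is undecidable. We fix $D$ and $U$ for the rest of the paper.

\subsection{Quadratic Integers}

Let $\OO=\Z[\sqrt2]\subseteq\R$, and write $(a+b\sqrt2)^*=a-b\sqrt2$ for
the conjugate. The number $\lambda=1+\sqrt2$ is a unit, with
$\lambda^*=-1/\lambda$. The norm $xx^*$ is an integer, so
\begin{equation}\label{eq:norm}
 x\in\OO\ \text{ and }\ |x|\,|x^*|<1\quad\Longrightarrow\quad x=0 .
\end{equation}
Define $\Lambda:=\{\alpha\in\OO:|\alpha^*|\le1.9\}$.

\begin{lemma}\label{lem:quad}
\begin{enumerate}
\item[(i)] Let $b,c\in\OO$ with $b\ne0$, and let $I$ be a non-empty open
interval. There are arbitrarily large $x\in c+b\OO$ with $x^*\in I$.
\item[(ii)] The set $\Lambda$ meets $[v,v+1]$ for every $v\ge0$.
\item[(iii)] If $\alpha\in\OO$ and $0<|\alpha|<1$, then $|\alpha^*|>2.4$.
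\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $\OO$ is dense in $\R$, some $x\in c+b\OO$ has $x^*\in I$. Add
$|b|\lambda^{2j}$ to it, with $j$ large.

(ii) If $\alpha\in\Lambda$ and $\alpha^*\le0.9$, then $\alpha+1\in\Lambda$.
If $\alpha\in\Lambda$ and $\alpha^*>0.9$, then $\alpha+\sqrt2-1\in\Lambda$.
Starting from $0$, we obtain an unbounded increasing sequence in $\Lambda$
with steps at most $1$.

(iii) We may assume that $\alpha=a+b\sqrt2\in(0,1)$, so $b\neq0$. If
$|b|=1$ then $\alpha$ is $\sqrt2-1$ or $2-\sqrt2$, and the claim holds.
Otherwise $|\alpha^*|\ge4\sqrt2-1$.
\end{proof}

\subsection{Pell Equations}

Define $\psi_k\in\Z[a]$ for $k\in\Z$ by $\psi_0=0$, $\psi_1=1$ and
$\psi_{k+1}=a\psi_k-\psi_{k-1}$. Put $\chi_k=2\psi_{k+1}-a\psi_k$. Writing
$a=\kappa+\kappa^{-1}$, we have
\[
 \psi_k=\frac{\kappa^k-\kappa^{-k}}{\kappa-\kappa^{-1}},\qquad
 \chi_k=\kappa^k+\kappa^{-k},\qquad
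 \kappa^k=\psi_{k+1}-\kappa^{-1}\psi_k .
\]
These formulas give $\psi_{-k}=-\psi_k$, $\chi_{-k}=\chi_k$, and the
following standard relations in $\Z[a]$, where $h\ge1$:
\begin{gather}
 \psi_k^2-a\psi_k\psi_{k+1}+\psi_{k+1}^2=1,\qquad
 \chi_k^2-(a^2-4)\psi_k^2=4,\label{eq:id1}\\
 \psi_{j+k}\equiv\psi_j\psi_{k+1}\pmod{\psi_k},\qquad
 \psi_{kh}\equiv h\psi_k\psi_{k+1}^{h-1}\pmod{\psi_k^2},\label{eq:id2}\\
 \psi_{j+2k}+\psi_j=\chi_k\psi_{j+k}.\label{eq:id3}
\end{gather}
We have $\psi_k(2)=k$. If $a\ge100$ and $k\ge0$, then $\psi_{k+1}(a)$ and
$\chi_k(a)$ are both at least $99\psi_k(a)$. If $a=2\cos\theta$ with
$0<\theta<\pi$, then $\psi_k(a)=\sin k\theta/\sin\theta$ and
$\chi_k(a)=2\cos k\theta$. In particular $|\psi_k(a)|<2$ when $|a|\le1$.

\begin{lemma}\label{lem:pell}
Let $a\in\OO$ satisfy $a>2$ and $|a^*|\le1$. Every solution in $\OO^2$ of
$X^2-aXY+Y^2=1$ has the form $\pm(\psi_k(a),\psi_{k+1}(a))$ with $k\in\Z$.
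\end{lemma}
\begin{proof}
Take $\kappa>1$. For a solution put $\zeta=Y-\kappa^{-1}X$, so that
$\zeta^{-1}=Y-\kappa X$. The map $(X,Y)\mapsto(Y,aY-X)$ permutes the
solutions and multiplies $\zeta$ by $\kappa$. After applying a power of
this map and possibly changing sign, we have
$\kappa^{-1/2}\le\zeta\le\kappa^{1/2}$. Then
$|X|=|\zeta-\zeta^{-1}|/(\kappa-\kappa^{-1})\le1/2$. The conjugate equation
gives $|X^*|\le2/\sqrt3$. By~\eqref{eq:norm}, $(X,Y)=(0,1)$.
\end{proof}

\section{Diophantine Equations with Bounded Conjugates}\label{sec:h10}

The flow will give us access only to elements of $\OO$ with bounded
conjugates. Large rational integers are not of this kind, so we represent
them as quotients $p/q$. To ensure that such a quotient lies in $\Z$, we
impose the following conditions on
$p,q,a,b,X,\tilde X,Y,\tilde Y,Z,\tilde Z,V\in\OO$. Divisibility is in $\OO$.
\begin{enumerate}
\item[(C1)] $a,b\ge100$, \ $X\ge10^6+p^2+q^2$, \ $Y\ge1$.
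\item[(C2)] The conjugates of $a$, $b$, $X-1$ and $V-2$ lie in $[-\frac12,\frac12]$.
\item[(C3)] $X^2-aX\tilde X+\tilde X^2=Y^2-aY\tilde Y+\tilde Y^2
 =Z^2-bZ\tilde Z+\tilde Z^2=1$, \ $V=2\tilde Y-aY$.
\item[(C4)] $X^2\mid Y$, \ $V\mid b-a$, \ $V\mid Z-X$, \ $X\mid b-2$, \ $X\mid p-qZ$.
\end{enumerate}

\begin{lemma}\label{lem:int1}
If (C1)--(C4) hold and $|p^*|,|q^*|\le6$, then $p\in q\Z$.
\end{lemma}
\begin{proof}
Write $\psi_j$ for $\psi_j(a)$ and $\chi_j$ for $\chi_j(a)$. By
Lemma~\ref{lem:pell}, there are $k,l\ge1$ and $j\in\Z$ with $X=\psi_k$,
$Y=\psi_l$, $V=\pm\chi_l$ and $Z=\psi_j(b)$.

We first show that $X\mid l$. Write $l=kh+i$ with $0\le i<k$.
By~\eqref{eq:id1}, $\psi_{k+1}$ is invertible modulo $X$, so~\eqref{eq:id2}
gives $X\mid\psi_i$. The quotient has modulus at most $1/99$, and its
conjugate has modulus at most $4$. It therefore vanishes, so $i=0$ and
$l=kh$. Since $X^2\mid Y$, the second congruence in~\eqref{eq:id2} gives
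$X\mid h$, and hence $X\mid l$.

Next choose $i$ with $0\le i\le l$ and $j\equiv\pm i\pmod{2l}$. By (C4)
and~\eqref{eq:id3},
\[
 \psi_k\equiv Z\equiv\psi_j\equiv\pm\psi_i\pmod V .
\]
The quotient $(\psi_k\mp\psi_i)/V$ has modulus at most $2/99$, and its
conjugate has modulus at most $3$. It too vanishes, so $i=k$. As $X\mid l$
and $X\mid b-2$, we obtain $Z\equiv\psi_j(2)=j\equiv\pm k\pmod X$.

Thus $(p\mp kq)/X\in\OO$. By (C1) and (C2) its norm has modulus at most
$12(k+1)^2/\sqrt X$. This is less than $1$, because $X\ge10^6$ when $k\le8$
and $X\ge99^{k-1}$ when $k\ge9$. Hence $p=\pm kq$.
\end{proof}

\begin{lemma}\label{lem:int2}
For $0<\varepsilon\le1/10$ there is $k_0$ with the following property. Let
$k\ge k_0$ be an integer, $q\in\OO$ and $p=kq$, with $|p^*|\le1$. Then
(C1)--(C4) have a solution in which the conjugates in (C2) have modulus at
most $\varepsilon$, while the conjugates of all variables and of the five
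quotients in (C4) have modulus at most $10$.
\end{lemma}
\begin{proof}
There is $\theta_0$ within $\pi/k$ of $\pi/2$ with $\sin k\theta_0=1$. Both
$2\cos\theta_0$ and $\psi_k(2\cos\theta_0)-1$ tend to $0$ as $k\to\infty$.
So for large $k$ there is a non-empty open interval
$I\subseteq(-\varepsilon,\varepsilon)$ on which $|\psi_k-1|\le\varepsilon$.
By Lemma~\ref{lem:quad}(i), choose $a\in2+4\OO$ with $a^*\in I$, so large
that $a$ and $X=\psi_k(a)$ satisfy (C1).

Write $a^*=2\cos\theta$. By Dirichlet's approximation theorem, some
positive multiple $l$ of $k|XX^*|$ satisfies
$|2\cos l\theta-2|\le\varepsilon$. Put $Y=\psi_l(a)$ and $V=\chi_l(a)$.
Then $X^2\mid Y$ by~\eqref{eq:id2}. By~\eqref{eq:id1} the ideal $(V,X)$
contains $4$, and so contains $a-2$. The congruences $b\equiv a\pmod V$ and
$b\equiv2\pmod X$ therefore hold on a coset of $VX\OO$. Choose $b\ge100$ in
this coset with $|b^*|\le\varepsilon$.

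Put $Z=\psi_k(b)$, $\tilde X=\psi_{k+1}(a)$, $\tilde Y=\psi_{l+1}(a)$ and
$\tilde Z=\psi_{k+1}(b)$. Then $Z\equiv X\pmod V$ and $Z\equiv k\pmod X$,
so all four conditions hold. The remaining bounds follow because
$X^*\ge0.9$, $V^*\ge1.9$, and the conjugates of all the values of $\psi$
involved have modulus below $2$.
\end{proof}

\begin{proposition}\label{prop:h10}
There are $m\ge2$ and finitely many polynomials with integer coefficients
\[
 \Phi_i(\bs x)=c_i+\sum_{j=1}^m\bigl(a_{ij}x_j^2+b_{ij}x_j\bigr)
\]
such that the following holds for all $n\in\N$. Call $\bs x\in\OO^m$ an
\emph{$n$-solution} if $x_1=nx_2$ and $\Phi_i(\bs x)\ge0$ for all $i$.
\begin{enumerate}
\item[(i)] If there is an $n$-solution with all $|x_j^*|\le6$, then $n\in U$.
\item[(ii)] If $n\in U$, then there is an $n$-solution with all $|x_j^*|\le1/100$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first allow arbitrary polynomial equations and inequalities. Take
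unknowns $x_1$, $q=x_2$ and $p_1,\dots,p_{2r}$, and require
\[
 q\ge1,\qquad q^{\deg D}\,
 D\Bigl(\frac{x_1}{q},\frac{p_1-p_2}{q},\dots,\frac{p_{2r-1}-p_{2r}}{q}\Bigr)=0 .
\]
For each pair $(p_i,q)$ add a copy of (C1), (C3) and (C4), with a variable
for each quotient. Replace every variable of these copies, other than $p_i$
and $q$, by a sum of $10^4$ new unknowns. Finally, for each quantity $v$
listed in (C2), add an unknown that is required to equal $12v$.

Suppose that $x_1=nq$ and that all unknowns have conjugates of modulus at
most $6$. Then (C2) holds, so $p_i/q\in\Z$ by Lemma~\ref{lem:int1}. Hence
$n\in U$.

Conversely, let $D(n,\bs z)=0$ with $\bs z\in\Z^r$. Take
$\varepsilon=1/2400$ in Lemma~\ref{lem:int2}, and write
$z_i=k_{2i-1}-k_{2i}$ with integers $k_i\ge k_0$. Put $q=\lambda^{2j}$ with
$j$ large, $x_1=nq$ and $p_i=k_iq$, and apply that lemma. Since $\OO$ is
dense, an element with conjugate in $[-10,10]$ is a sum of $10^4$ elements
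with conjugates in $[-1/200,1/200]$. We thus obtain a solution in which
all conjugates lie in the latter interval.

To reach the stated form, add an unknown for every monomial of degree at
least two, up to the maximum degree of the system. Each is a product $w=uv$
of earlier unknowns. Express this by a further unknown $s$ and the
equations $s=u+v$ and $2w=s^2-u^2-v^2$. In the solution just constructed,
the new unknowns have conjugates of modulus at most $1/100$. Lastly,
replace each equation by two inequalities.
\end{proof}

\section{A Linear Program with One Parameter}\label{sec:lp}

We now replace the system of Proposition~\ref{prop:h10} by linear
inequalities whose coefficients depend on one large real parameter $y$. Put
\[
 E=2^{m+3},\qquad \rho=y^{-3},\qquad \eta=y^{-2E},\qquad
 w_j=y^{2^{j+2}}\quad(1\le j\le m+1).
\]
Thus $w_1=y^8$, $w_{j+1}=w_j^2$ and $w_{m+1}=y^E$. The unknowns are
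$\bs u,\bs v\in[-y,y]^m$, where $u_j$ and $v_j$ stand for $x_j$ and $x_j^2$.
They are subject to
\begin{equation}\label{L0}
 u_1=nu_2,\qquad c_i+\sum_{j=1}^m(a_{ij}v_j+b_{ij}u_j)\ge0\quad\text{for all }i .
\end{equation}
In addition, a real number $s$, called a \emph{sample}, imposes the
constraints
\begin{align}
 (s-w_j-\rho)(s-w_j-1+\rho)&\ge0 &&(1\le j\le m+1),\label{L1}\\
 |u_j-(w_j^2-s^2)|&\le\rho+\bigl(y(s-w_j)\bigr)^{2E}&&(1\le j\le m),\label{L2}\\
 |v_j-(w_j^2-s^2)^2|&\le\rho+\bigl(y(s-w_j)\bigr)^{2E}&&(1\le j\le m).\label{L3}
\end{align}
Constraint~\eqref{L1} keeps the samples out of an interval of length almost
$1$ next to $w_j$. A sample very close to $w_j$ nearly determines $u_j$ and
$v_j$ through~\eqref{L2} and~\eqref{L3}, whereas distant samples do not
restrict them.

Splitting the absolute values, we write \eqref{L1}--\eqref{L3} as
$F(y,s,\bs u,\bs v)\ge0$, with $F$ ranging over a finite set $\FF$. Each
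$F$ is affine in $(\bs u,\bs v)$ and has coefficients in $\Q[y,y^{-1},s]$.

\begin{lemma}\label{lem:sound}
There is an integer $y_0\ge2$ with the following property. Let
$y\ge\max(y_0,n)$. Let $S\subseteq\R$ contain a point within $\eta$ of each
element of $\Lambda\cap[0,4y^E]$. If some $\bs u,\bs v\in[-y,y]^m$ satisfy
\eqref{L0}--\eqref{L3} for all $s\in S$, then $n\in U$.
\end{lemma}
\begin{proof}
Implied constants depend only on the system of Proposition~\ref{prop:h10}.
For $j\le m+1$, use Lemma~\ref{lem:quad}(ii) to choose
$\alpha_j\in\Lambda\cap[w_j-2\rho,\,w_j+1-2\rho]$, and take $s_j\in S$
within $\eta$ of $\alpha_j$. Since $s_j<w_j+1-\rho$, constraint~\eqref{L1}
forces $s_j\le w_j+\rho$. Hence both $s_j$ and $\alpha_j$ are within
$3\rho$ of $w_j$.

For $j\le m$ put $x_j=\alpha_{j+1}-\alpha_j^2\in\OO$. Then
$|x_j^*|\le1.9+1.9^2<6$, and
\[
 w_j^2-s_j^2=x_j+(w_{j+1}-\alpha_{j+1})+(\alpha_j^2-s_j^2)=x_j+O(\rho).
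\]
At $s=s_j$ the right-hand sides of~\eqref{L2} and~\eqref{L3} are $O(\rho)$.
It follows in turn that $u_j=x_j+O(y^{-3})$, that $x_j=O(y)$, and that
$v_j=x_j^2+O(y^{-2})$.

By~\eqref{L0} we have $\Phi_i(\bs x)\ge-O(y^{-2})$, while
$\Phi_i(\bs x)^*=O(1)$. For large $y$, \eqref{eq:norm} shows that
$\Phi_i(\bs x)$ cannot be negative. Since $n\le y$, the element $x_1-nx_2$
is $O(y^{-2})$ and its conjugate is $O(y)$, so it vanishes for large $y$.
Thus $\bs x$ is an $n$-solution, and Proposition~\ref{prop:h10}(i) applies.
\end{proof}

Call a sample $s$ \emph{admissible} if $|s|\ge2y^E$, or if $s$ is within
$\eta$ of some $\alpha\in\OO$ with $|\alpha^*|\le2.2$.

\begin{lemma}\label{lem:complete}
Let $n\in U$. There are arbitrarily large $y$ for which some
$\bs u,\bs v\in[-y,y]^m$ satisfy~\eqref{L0} and also satisfy
$F(y,s,\bs u,\bs v)\ge y^{-4}$ for all $F\in\FF$ and all admissible $s$.
\end{lemma}
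\begin{proof}
Fix $\bs x$ as in Proposition~\ref{prop:h10}(ii); implied constants may
depend on it. Put $u_j=x_j$ and $v_j=x_j^2$, so that~\eqref{L0} holds.
Choose a large $\alpha_1\in\OO$ with $|\alpha_1^*|\le1/50$, and define
\[
 \alpha_{j+1}=\alpha_j^2+x_j\quad(1\le j\le m),\qquad y=\alpha_{m+1}^{1/E}.
\]
All $\alpha_j$ are positive, $|\alpha_j^*|\le1/50$ by induction, and
$y\to\infty$ as $\alpha_1\to\infty$. We have $w_{m+1}=\alpha_{m+1}$ and
$w_j^2-\alpha_j^2=x_j+(w_{j+1}-\alpha_{j+1})$. As $w_j+\alpha_j\ge y^8$,
downward induction gives $w_j-\alpha_j=O(y^{-8})$.

Fix $j$ and an admissible $s$, and put $d=|s-w_j|$. By
Lemma~\ref{lem:quad}(iii), either $|s-\alpha_j|\le\eta$ or
$|s-\alpha_j|\ge1-\eta$. Accordingly $d=O(y^{-8})$ or $d\ge1-O(y^{-8})$. In
both cases the left-hand side of~\eqref{L1} is at least $\rho/2$ for large
$y$.

Now let $j\le m$. In the first case $w_j^2-s^2=x_j+O(y^{-8})$, so the
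left-hand sides of~\eqref{L2} and~\eqref{L3} are $O(y^{-8})$. In the second
case $d\ge2/3$ and $|w_j^2-s^2|\le d(d+2w_j)\le4d^2y^{E/2}$. The left-hand
sides are then $O(d^4y^E)$, whereas the right-hand sides exceed $(yd)^{2E}$.
For large $y$, every constraint therefore has slack at least
$\rho/2\ge y^{-4}$, uniformly in $s$.
\end{proof}

\section{Undecidability of the Constrained Reachability Problem}

\subsection{From Inequalities to Polytopes}

We first show that the invariant may be allowed to depend on the final time
$T$. Let $(\EE,\omega)$ be either $(\EE_1,1)$ or $(\EE_2,\sqrt2)$, where
\[
 \EE_1=\Q[t,\cos t,\sin t],\qquad
 \EE_2=\Q\bigl[\cos t,\sin t,\cos(\sqrt2t),\sin(\sqrt2t)/\sqrt2\bigr].
\]
Take unknowns $\bs z=(z_1,\dots,z_\ell)$ and put $z_0=1$. A \emph{form}
$G(T,t,\bs z)$ is a finite sum of terms $z_j\,c(T)\,f(t)$, with
$0\le j\le\ell$ and $c,f\in\EE$.

We consider families $(\Sigma_n)_{n\in\N}$ of finite systems of
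inequalities. Each inequality is either $G(T,t,\bs z)\ge0$ or
$G(T,\bs z)+n\tilde G(T,\bs z)\ge0$. The forms do not depend on $n$, and in
inequalities of the second kind every factor $f$ is constant. A
\emph{solution} of $\Sigma_n$ is a pair
$(T,\bs z)\in\R_{\ge0}\times[0,1]^\ell$ such that $\cos\omega T\le0$ and
all the inequalities hold for every $t\in[0,T]$. We assume that the factors
$c(T)$ are uniformly bounded over all solutions of all $\Sigma_n$. For
$\EE_2$ this is automatic.

\begin{lemma}\label{lem:transfer}
For such a family there are a rational matrix $A$, a polyhedral cone $Q$,
a hyperplane $H$ through the origin, and a computable sequence of uniformly
bounded polytopes $P_n$, such that $(A,P_n,Q,H)$ is positive if and only if
$\Sigma_n$ has a solution. For $\EE_1$ the eigenvalues of $A$ lie in $i\Z$.
For $\EE_2$ they lie in $i\Z[\sqrt2]$, and $A$ is diagonalisable.
\end{lemma}
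\begin{proof}
List the products $z_jc(T)$ that occur as $z_{j(k)}c_k(T)$ for
$k=2,\dots,K$, and put $j(1)=0$ and $c_1(T)=\cos\omega T$. Let the integer
$R$ bound every $|c_k(T)|$ on solutions. Introduce unknowns $\xi_k,\zeta_k$,
and replace the $k$-th product by $\xi_k$ throughout $\Sigma_n$. Let $Z_n$
be the polytope of vectors $\bs p=(z_0,\bs z,\bs\xi,\bs\zeta)$ defined by
the resulting inequalities of the second kind, together with
\[
 z_0=1,\qquad 0\le z_j\le1,\qquad |\xi_k|\le R,\qquad
 0\le\zeta_k\le R^2,\qquad \xi_1\le0 .
\]
Put $h_k(x)=\zeta_k-2\xi_kx+z_{j(k)}x^2$, and consider the conditions
\begin{enumerate}
\item[(a)] the resulting inequalities of the first kind hold at $t$;
\item[(b)] $\zeta_k\cos^24t-2\xi_k\cos4t\sin4t+z_{j(k)}\sin^24t\ge0$ and
 $h_k(c_k(t))\ge0$ for all $k$;
\item[(c)] $\sum_kh_k(c_k(t))=0$.
\end{enumerate}
We claim that $\Sigma_n$ has a solution if and only if, for some
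$\bs p\in Z_n$ and $T\ge0$, conditions (a) and (b) hold on $[0,T]$ and (c)
holds at $t=T$.

Given a solution, take $\xi_k=z_{j(k)}c_k(T)$ and
$\zeta_k=z_{j(k)}c_k(T)^2$. Then $h_k(x)=z_{j(k)}(x-c_k(T))^2$, and the
conditions follow. Conversely, (b) and (c) give $h_k(c_k(T))=0$ for every
$k$. Since $h_1(x)>0$ for $x>0$, we get $\cos\omega T\le0$, and hence
$T>\pi/4$. On $[0,\pi/4]$ the function $\tan4t$ takes every real value, so
(b) shows that $h_k\ge0$ on $\R$. Therefore $h_k'(c_k(T))=0$, which says
that $\xi_k=z_{j(k)}c_k(T)$. So $(T,\bs z)$ solves $\Sigma_n$, and the claim
is proved.

Let $W$ be the $\Q$-space of functions given by polynomials of degree at
most $L$ in the generators of $\EE$. Choose $L$ so that $W$ contains all
functions of $t$ used in (a)--(c). The space $W$ is closed under
differentiation. A basis $\bs f(t)$ thus satisfies $\bs f'=B\bs f$, with
$B$ and $\bs f(0)$ rational. For $\EE_1$, the matrix $B$ is annihilated by
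$\prod_{|a|\le L}(x-ia)^{L+1}$. For $\EE_2$, it is annihilated by
$\prod_{|a|,|b|\le L}(x-i(a+b\sqrt2))$, a rational polynomial with simple
roots.

Put $A=I\otimes B$ and $P_n=\{\bs p\otimes\bs f(0):\bs p\in Z_n\}$. The
trajectories from $P_n$ are the curves $\bs p\otimes\bs f(t)$. Each
expression in (a)--(c) is a rational linear functional of this state,
independent of $n$. Let (a) and (b) define $Q$, and let (c) define $H$.
\end{proof}

We will impose sample constraints only at the zeros of a sine function. A
penalty term relaxes them at all other times.

\begin{lemma}\label{lem:penalty}
Let $\nu\in\{1,2\}$ and $M>0$, and let $t_0$ be a multiple of $\pi/\nu$
nearest to $t$. If $f(t_0)\ge1/M$ and $|f'|\le M$ between $t_0$ and $t$,
then $f(t)+M^3\sin^2\nu t\ge0$.
\end{lemma}
\begin{proof}
With $d=|t-t_0|$ we have $|\sin\nu t|\ge d/2$. The expression is therefore
at least $1/M-Md+M^3d^2/4=(1-M^2d/2)^2/M$.
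\end{proof}

\subsection{Two Independent Frequencies}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are a diagonalisable rational matrix $A$ with eigenvalues in
$i\Z[\sqrt2]$, a polytope $Q$ and a hyperplane $H$ such that it is
undecidable, given a polytope $P$, whether $(A,P,Q,H)$ is a positive
instance of the Constrained Reachability Problem.
\end{theorem}
\begin{proof}
We construct a family over $\EE_2$ such that $\Sigma_n$ has a solution
exactly when $n\in U$. Lemma~\ref{lem:transfer} then gives the theorem with
$Q$ a cone. The trajectories from the $P_n$ are uniformly bounded, so we
may intersect this cone with a fixed cube.

Take $\ell=2m$ and abbreviate
\begin{gather*}
 \gamma=\frac{\sin(\sqrt2T)}{\sqrt2},\qquad y=\frac{\sin T}{\gamma^2},\qquad
 s(t)=\frac{\sin(2\sqrt2t)}{\sqrt2\,\gamma},\\
 u_j=y(2z_j-1),\qquad v_j=y(2z_{m+j}-1).
\end{gather*}
When $y\ge2$ and $0<|\gamma|\le y^{-4E}$, the quantities $y$, $y^{-1}$,
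$s(t)$, $s'(t)$, $u_j$ and $v_j$ all have modulus at most $2/|\gamma|$. So
there is a fixed integer $C\ge1$ such that, in this range, the derivative
in $t$ of each $F(y,\pm s(t),\bs u,\bs v)$ has modulus at most
$M:=\gamma^{-2C}$. Note that $1/M\le y^{-4}$.

Let $y_0$ be a sufficiently large integer, independent of $n$ and at least
the constant of Lemma~\ref{lem:sound}. The system $\Sigma_n$ consists
of~\eqref{L0} together with
\begin{gather}
 \sin T\ge y_0\gamma^2,\qquad \sin T\ge n\gamma^2,\qquad
 (\sin T)^{8E}\le\gamma^{16E-2},\label{S1}\\
 F(y,\pm s(t),\bs u,\bs v)+M^3\sin^22t\ge0
 \qquad(F\in\FF,\text{ both signs}).\label{S2}
\end{gather}
We clear denominators in~\eqref{L0} and~\eqref{S2} by multiplying by powers
of $\gamma^2$ and $\sin T$. This yields inequalities of the permitted
shape.

Both multipliers are positive whenever~\eqref{S1} holds and
$\cos(\sqrt2T)\le0$. Indeed, $\gamma=0$ would force $\sin T=0$. Since
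$\sqrt2$ is irrational this gives $T=0$, where the cosine is $1$. Thus
\eqref{S1} says that
\[
 \gamma\neq0,\qquad y\ge\max(y_0,n),\qquad |\gamma|\le y^{-4E}.
\]

\subsubsection*{Part (i): if $\Sigma_n$ has a solution, then $n\in U$}

Fix a solution. Implied constants in this part are absolute. Let $S$ be the
set of values $\pm s(t)$ with $t\in[0,T]\cap\frac\pi2\Z$. By~\eqref{S2},
every $s\in S$ satisfies \eqref{L1}--\eqref{L3}. We show that $S$ meets the
hypothesis of Lemma~\ref{lem:sound}.

Since $\sin T=y\gamma^2$, we have $T=\pi N+O(y\gamma^2)$ for some $N\in\N$.
Since $\sin(\sqrt2T)=\sqrt2\gamma$ and $\cos(\sqrt2T)\le0$, there is an odd
$p\in\N$ with $|\sqrt2T-\pi p|=\sqrt2|\gamma|(1+O(\gamma^2))$. Hence
$\delta:=|N\sqrt2-p|\in\OO$ satisfies
\begin{equation}\label{eq:delta}
 \pi\delta=\sqrt2\,|\gamma|\,\bigl(1+O(y|\gamma|)\bigr),\qquad
 |\delta^*|=N\sqrt2+p\le2\sqrt2N+1 .
\end{equation}
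The integer $\delta|\delta^*|=|p^2-2N^2|$ is odd. In particular
$|\delta^*|\ge1/\delta$, so $N\ge30$ if $y_0$ is large.

If $\delta$ is a unit, put $g=\delta$. Otherwise $\delta|\delta^*|\ge3$,
and we let $g$ be a power of $\lambda$ in $[\delta/3,\,0.81\delta]$. Such a
power exists because $\lambda<2.43$. In both cases $g$ is a unit with
$0<g\le\delta$ and $g|\delta^*|\ge1$.

Let $\alpha\in\Lambda\cap[0,4y^E]$, and write $\beta=g\alpha=a+b\sqrt2$.
Then $\beta=O(y^E|\gamma|)$, so $|\beta|\le1$. Also
$|\beta^*|=|\alpha^*|/g\le1.9|\delta^*|$. Therefore
\[
 |b|=\frac{|\beta-\beta^*|}{2\sqrt2}\le1.9N+2\le2N-1 .
\]
So $t=\pi|b|/2$ lies in $[0,T]$, and $\sin(2\sqrt2t)=\pm\sin\pi\beta$.
By~\eqref{eq:delta}, the set $S$ contains
\[
 \frac{\sin\pi\beta}{\sqrt2|\gamma|}
 =\frac g\delta\,\alpha\,\bigl(1+O(y|\gamma|)+O(y^{2E}\gamma^2)\bigr)
 =\frac g\delta\,\alpha+O(y^{1-3E}).
\]
For large $y_0$ the error is less than $\eta$.

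Suppose that $g\ne\delta$, so that $1/3\le g/\delta\le0.81$. By
Lemma~\ref{lem:quad}(ii), there is $\alpha\in\Lambda$ with
$(g/\delta)\alpha\in[w_1+0.09,\,w_1+0.9]$. This $\alpha$ lies in
$[0,4y^E]$, and the corresponding sample violates~\eqref{L1} for $j=1$.
Hence $g=\delta$, and $S$ has a point within $\eta$ of every element of
$\Lambda\cap[0,4y^E]$. Lemma~\ref{lem:sound} gives $n\in U$.

\subsubsection*{Part (ii): if $n\in U$, then $\Sigma_n$ has a solution}

Fix $y\ge\max(y_0,n)$ and $\bs u,\bs v$ as in Lemma~\ref{lem:complete}.
These determine $\bs z\in[0,1]^{2m}$. We must find a time $T$ that gives
this value of $y$ and produces only admissible samples.

For a large integer $k$, write $\lambda^k=p+N\sqrt2$ and
$\delta=\lambda^{-k}$. Then $p$ is odd, $|N\sqrt2-p|=\delta$, and
$2\sqrt2N\delta\to1$. All limits here are as $k\to\infty$, with $y$ fixed.
Uniformly for $|T-\pi N|\le\delta^{3/2}$ we have
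\[
 \cos(\sqrt2T)<0,\qquad \sqrt2|\gamma|=\pi\delta(1+o(1)).
\]
Thus $y\gamma^2=O(\delta^2)$, and $\sin T-y\gamma^2$ changes sign on this
interval. Choose $T$ in the interval with $\sin T=y\gamma^2$. For large
$k$, \eqref{S1} holds.

A multiple of $\pi/2$ nearest to a point of $[0,T]$ has the form
$t_0=\pi b/2$ with $0\le b\le2N$. Choose $a\in\Z$ such that
$\beta=b\sqrt2-a$ has modulus at most $1/2$, and put
$\alpha=\beta/\delta\in\OO$. For large $k$,
\[
 |\alpha^*|=\delta|\beta^*|\le\delta(4\sqrt2N+1)\le2.2,\qquad
 |s(t_0)|=\frac{|\sin(\pi\delta\alpha)|}{\pi\delta}\,(1+o(1)).
\]
If $|\alpha|\le4y^E$, then $|s(t_0)|=|\alpha|+o(1)$ uniformly. If
$|\alpha|>4y^E$, the inequality $|\sin\pi\beta|\ge2|\beta|$ gives
$|s(t_0)|\ge2y^E$. So for large $k$ all the samples $\pm s(t_0)$ are
admissible. Lemmas~\ref{lem:complete} and~\ref{lem:penalty} now
give~\eqref{S2} for all $t\in[0,T]$. Hence $(T,\bs z)$ solves $\Sigma_n$.
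\end{proof}

\subsection{Markov Chains}

\begin{corollary}\label{cor:markov}
There are a finite irreducible continuous-time Markov chain with rational
rates, a polytope $Q'$ of distributions and a hyperplane $H'$ for which the
following is undecidable. Given a polytope of initial distributions, does
one of them evolve to a distribution in $H'$ without leaving $Q'$?
\end{corollary}
\begin{proof}
Take $A\in\Q^{d\times d}$, $P_n$, $H$ and the cone $Q$ from the preceding
proof. Let $\bs\mu\in\R^{d+1}$ be the uniform distribution, and define
$\iota(\bs x)=(\bs x,-\sum_jx_j)$. Let $\tilde A$ be the rational matrix
with $\tilde A\iota=\iota A$ and $\tilde A\bs\mu=0$. Let $J$ be the square
matrix all of whose columns equal $\bs\mu$. For a large integer $a$, the
matrix $G=\tilde A+a(J-I)$ has positive off-diagonal entries and zero
column sums. It therefore generates an irreducible chain, and
\[
 e^{Gt}\bigl(\bs\mu+c\,\iota(\bs x)\bigr)=\bs\mu+c\,e^{-at}\iota(e^{At}\bs x).
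\]
Choose a rational $c>0$ such that every $\bs\mu+c\,\iota(P_n)$ consists of
distributions. Let $Q'$ be the set of distributions in $\bs\mu+\iota(Q)$,
and put $H'=\R\bs\mu+\iota(H)$. Positive scaling preserves $Q$ and $H$, so
the answer for $\bs\mu+c\,\iota(P_n)$ is positive exactly when $n\in U$.
\end{proof}

\appendix
\section{At Most One Independent Frequency}\label{sec:one}

\begin{theorem}\label{thm:one}
There are a rational matrix $A$ with eigenvalues in $i\Z$, a polyhedral
cone $Q$ and a hyperplane $H$ such that it is undecidable, given a polytope
$P$, whether $(A,P,Q,H)$ is positive.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:h10} has an analogue over $\Z$, with no conditions on
conjugates. To obtain it, apply the last paragraph of its proof to the
equations $x_2=1$ and $D(x_1,\bs z)=0$. For this system,
Lemmas~\ref{lem:sound} and~\ref{lem:complete} hold with $\Z$ in place of
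both $\OO$ and $\Lambda$, and with all conditions on conjugates deleted.
The proofs are the same. The fact that an integer of modulus below $1$ is
zero replaces~\eqref{eq:norm} and Lemma~\ref{lem:quad}(iii).

We construct a family over $\EE_1$. Abbreviate
\[
 y=1/\sin T,\qquad \varpi=T(\sin T)^{5E},\qquad s(t)=t/\varpi,
\]
and define $\bs u,\bs v$ from $\bs z$ and $y$ as before. Fix an integer
$C\ge4$ such that $M=y^C$ bounds the modulus of the derivative in $t$ of
each $F(y,s(t),\bs u,\bs v)$ whenever $y\ge2$, $3\le\varpi\le4$ and
$0\le t\le4y^{5E}+2$. For a large fixed $y_0$, let $\Sigma_n$ consist
of~\eqref{L0} and
\begin{gather}
 \sin T\ge0,\qquad y_0\sin T\le1,\qquad n\sin T\le1,\qquad 3\le\varpi\le4,\label{A1}\\
 \sin^2t\le2(t-\varpi)^2+y^{-8E},\label{A2}\\
 F(y,s(t),\bs u,\bs v)+M^3\sin^2t\ge0\qquad(F\in\FF).\label{A3}
\end{gather}
By~\eqref{A1}, $\sin T$ and $\varpi$ are positive, and we clear
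denominators using their powers. The factors $c(T)$ are then polynomials
in $\sin T$ and $\varpi$, so they are bounded on solutions. By
Lemma~\ref{lem:transfer}, it suffices to show that $\Sigma_n$ has a
solution exactly when $n\in U$.

In a solution we have $y\ge\max(y_0,n)$ and $T=\varpi y^{5E}$. Taking
$t=\varpi$ in~\eqref{A2} gives $|\varpi-\pi|\le2y^{-4E}$. For each integer
$b\in[0,4y^E]$, the time $\pi b$ lies in $[0,T]$ and
$|s(\pi b)-b|\le\eta$. By~\eqref{A3} and Lemma~\ref{lem:sound}, $n\in U$.

Conversely, let $n\in U$, and take a large $y$ and $\bs u,\bs v$ from
Lemma~\ref{lem:complete}. Choose $T$ with $\sin T=1/y$, $\cos T<0$ and
$|T-\pi y^{5E}|\le\pi$. Then $|\varpi-\pi|\le\pi y^{-5E}$, and~\eqref{A1}
holds. So does~\eqref{A2}, because
\[
 \sin^2t\le(t-\pi)^2\le2(t-\varpi)^2+2(\varpi-\pi)^2 .
\]
For $b\in\N$, the sample $s(\pi b)$ is within $\eta$ of $b$ if $b\le4y^E$,
and is at least $2y^E$ otherwise. Lemmas~\ref{lem:complete}
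and~\ref{lem:penalty} give~\eqref{A3} on $[0,T]$.
\end{proof}

\begin{corollary}
Let $k\in\N$, and consider rational matrices with all eigenvalues on the
imaginary axis and at most $k$ independent frequencies. The Constrained
Reachability Problem is decidable for this class if and only if $k=0$. It
is decidable for the diagonalisable matrices in this class if and only if
$k\le1$.
\end{corollary}
\begin{proof}
The negative statements follow from Theorems~\ref{thm:one}
and~\ref{thm:main}. For the positive statements we argue as in~\cite{LPY}.
If $k=0$, then $A$ is nilpotent and $e^{At}$ is polynomial in $t$. If $A$
is diagonalisable and $k\le1$, we can compute a real algebraic $b>0$ such
that all eigenvalues lie in $ib\Z$. Then $e^{At}$ is a polynomial in
$\cos bt$ and $\sin bt$ with real algebraic coefficients. By periodicity we
may assume $T<2\pi/b$. Times then correspond to points of the unit circle,
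on which their order is semi-algebraic. In both cases the instance becomes
a sentence of the theory of real closed fields, which is
decidable~\cite{Tarski}.
\end{proof}

\end{document}
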